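# The Limits of Disturbance Reduction in a Platoon of Adaptive Cruise Control Vehicles under Linear Control

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The rate at which a disturbance can be made to die out along a platoon is determined for identical vehicles with linear, time-invariant, string-stable control, each responding only to its predecessor. The powertrain response is arbitrary apart from a moment condition, and the headway time $h$ exceeds an explicit constant $h_0$ of the powertrain. After a speed change $\Delta$ of the leader, the peak acceleration $P_n$ of car $n$ can be made $O(r_n)$, for a given nonincreasing sequence $r_n$, if and only if $\sum 1/(n^2r_n)<\infty$. The familiar $n^{-1/2}$ decay can therefore be improved to $(\ln n)^{1+\varepsilon}/n$, but not to $(\ln n)/n$. Every attainable rate is reached by adding an arbitrarily small memory term to any strictly string-stable constant-gain design. If the acceleration-feedback gain of such a design may have $m$ stable poles, the least value of $\max_{n\le N}nP_n$ is of order $(m+1)N^{1/(2m+2)}$ for $m+1\le\ln N$, and of order $\ln N$ thereafter. Over all linear laws, the least integrated squared acceleration of $N$ cars is asymptotic to $\Delta^2(\ln N)^2/[\pi^2(h-h_0)]$.

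**Keywords:** adaptive cruise control, string stability, mechanical response, disturbance reduction, controller memory

## 1. Introduction

A platoon of adaptive cruise control (ACC) vehicles is string stable if a disturbance does not grow as it passes from car to car (Swaroop and Hedrick, 1996; Ploeg et al., 2014). Integral constraints of Bode type show that linear predecessor following needs a positive headway time for this (Seiler et al., 2004; Middleton and Braslavsky, 2010). The headway required has been studied for delayed actuators (Ma et al., 2025), for predictors (Bekiaris-Liberis et al., 2018) and for fractional-order controllers (Flores and Milanés, 2018). Recent nonlinear designs combine string stability with safety guarantees (Theodosis et al., 2026; Trakas et al., 2026). The aim in all this work is to prevent amplification. A passenger far down the platoon is more interested in how much of the disturbance is left.

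Davis (2013) took up that question for a general powertrain response. He found that the peak acceleration of car $n$ behaves as $\operatorname{erf}(\mathrm{const}/\sqrt n)$, and he proposed a frequency-dependent acceleration-feedback gain that improves the constant but needs extra memory. To my knowledge, neither a faster rate nor a limit on the rate has been established for identical linear vehicles with a constant headway time. The present paper finds all attainable rates, the memory needed to approach the best of them, and the exact effect of the powertrain on the least possible total squared acceleration.

Several of the tools are borrowed. For a nonnegative impulse response the problem concerns sums of independent random variables, for which heavy tails are known to speed up spreading (Gnedenko and Kolmogorov, 1954). The kernel test in Sec. 3 is used in that setting by Esseen (1968). An ACC impulse response may change sign, and then oscillation can also lower a peak, as it does for the convolution powers studied by Randles and Saloff-Coste (2015). The lower bound here has to allow for this. Lemma 1 is a form of the Bode integral, and the geometric spacing of time constants in Sec. 5 follows Newman (1964).

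In Sec. 2 the class of control laws is defined. Sec. 3 proves a limit that all of them obey, and Sec. 4 shows that it is the only limit on the rate. Finite memory is treated in Sec. 5 and the total squared acceleration in Sec. 6. Sec. 7 contains the conclusions.

## 2. General response

Cars $n=1,2,\ldots$ follow a leader $n=0$, and all start in steady motion. Time is measured in seconds. The letters $c$ and $C$ denote positive constants that may change from line to line.

The powertrain converts the desired acceleration $a^d$ into $a(t)=\int a^d(t-t')\,dg(t')$, where $g$ is its step response. I assume only that $dg$ is a real measure on $[0,\infty)$ of total mass 1 with $\int(1+t^2)|dg|<\infty$. Then

$$\Lambda(s)=\int e^{-st}dg(t)=1-\bar\tau s+O(|s|^2),\qquad \operatorname{Re}s\ge0,\tag{1}$$

where $\bar\tau=\int t\,dg$. Define

$$h_0=\bar\tau+\frac1\pi\int_{-\infty}^{\infty}\frac{\ln|\Lambda(i\omega)|}{\omega^2}\,d\omega .\tag{2}$$

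The integral converges absolutely. Indeed $\ln|\Lambda(i\omega)|=O(\omega^2)$ near zero, and the log modulus of a nonzero bounded analytic function is integrable against $d\omega/(1+\omega^2)$. For a dead time followed by a stable rational lag, $h_0$ is the dead time plus $2\operatorname{Re}z/|z|^2$ for each zero $z$ in the right half-plane.

Let $F(s)$ be the closed-loop transfer function from the predecessor's acceleration to $a^d$, so that $G=\Lambda F$ takes $a_{n-1}$ to $a_n$. I call $F$ a *law with headway* $h$ if it is bounded and analytic for $\operatorname{Re}s>0$, real on the real axis, and

$$|G(s)|\le1,\qquad \lim_{\sigma\downarrow0}\frac{1-G(\sigma)}{\sigma}=h<\infty.\tag{3}$$

The first condition is string stability. The second says that the steady gap changes by $h$ times the change in speed. The order and structure of the controller are unrestricted. The attenuation per car is $\lambda(\omega)=-\ln|G(i\omega)|\ge0$.

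As in Davis (2013), the leader accelerates at the rate $\Delta/T_a$ for $0<t<T_a$. The Fourier transform of $a_n$ is $G(i\omega)^nA_0(\omega)$, with

$$A_0(\omega)=\Delta\,e^{-i\omega T_a/2}\,\frac{\sin(\omega T_a/2)}{\omega T_a/2}.\tag{4}$$

The quantities of interest are

$$P_n=\operatorname*{ess\,sup}_t|a_n(t)|,\qquad E_n=\int a_n^2\,dt=\frac1\pi\int_0^\infty e^{-2n\lambda}|A_0|^2d\omega.\tag{5}$$

**Lemma 1.** *Every law with headway $h$ satisfies*

$$\frac1\pi\int_{-\infty}^\infty\frac{\lambda(\omega)}{\omega^2}\,d\omega\le h-h_0.\tag{6}$$

*Conversely, if $\lambda_1\ge0$ is even and $0<\pi^{-1}\int\lambda_1\omega^{-2}d\omega<h-h_0$, then some law with headway $h$ has $\lambda\ge\lambda_1$.*

*Proof.* The function $\ln|F|$ is at most the Poisson integral of its boundary values $-\lambda-\ln|\Lambda|$, with equality when $F$ is outer (Garnett, 1981, Ch. II). Hence

$$-\frac{\ln|G(\sigma)|}{\sigma}\ge-\frac{\ln|\Lambda(\sigma)|}{\sigma}+\frac1\pi\int\frac{\lambda+\ln|\Lambda(i\omega)|}{\sigma^2+\omega^2}\,d\omega .$$

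Letting $\sigma\downarrow0$ gives Eq. (6).

For the converse, put $\lambda_L=\max(0,-\ln|L\Lambda(i\omega)|)$. By dominated convergence, $\int\lambda_L\omega^{-2}d\omega\to0$ as $L\to\infty$. For large $L$ there is therefore a $\gamma\ge1$ such that $\lambda=\gamma\lambda_1+\lambda_L$ gives equality in Eq. (6). Let $F$ be the outer function with boundary modulus $e^{-\lambda}/|\Lambda|\le L$ that is positive on the real axis. Then $|G|\le1$, and the case of equality above shows that the headway is $h$. ∎

The lower bounds also require the phase of $G$. By the canonical factorization (Garnett, 1981, Ch. II), up to a constant of modulus one,

$$G(s)=e^{-\tau s}B(s)\exp\left\{-\int\left[\frac1{s-i\omega}-\frac{i\omega}{1+\omega^2}\right]d\mu(\omega)\right\}.\tag{7}$$

Here $\tau\ge0$, $\mu$ is a positive measure, and $B$ is the Blaschke product of the factors $(s-z)/(s+\bar z)$ over the zeros $z$ of $G$ in the open right half-plane.

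Let $\nu$ be the measure on the closed half-plane that consists of $\mu$, placed at the points $z=i\omega$, and a mass $2\operatorname{Re}z$ at each zero. It is symmetric under conjugation. Since $-\ln|(\sigma-z)/(\sigma+\bar z)|\ge2\sigma\operatorname{Re}z/|\sigma+\bar z|^2$, Eq. (7) gives

$$-\frac{\ln|G(\sigma)|}{\sigma}\ge\tau+\int\frac{d\nu}{|\sigma+\bar z|^{2}}.$$

Letting $\sigma\downarrow0$,

$$\tau+\int\frac{d\nu}{|z|^2}\le h.\tag{8}$$

The combined effect of damping and dispersion at frequency $R$ will be measured by

$$Q(R)=R^3\int\frac{d\nu(z)}{(R^2+|z|^2)^2}.\tag{9}$$

Integration over $R$ and Eq. (8) give

$$\int_0^\infty\frac{Q(R)}{R^2}\,dR\le\frac h2.\tag{10}$$

## 3. Peak acceleration

**Theorem 1.** *For every powertrain and every law with headway $h$,*

$$\sum_{n=1}^\infty\frac{\Delta}{n^2P_n}\le16\pi(100h+T_a).\tag{11}$$

In particular, no law gives $P_n=O(1/n)$, or even $P_n=O(\ln n/n)$. For a finite platoon,

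$$\max_{n\le N}nP_n\ge\frac{\Delta\ln N}{16\pi(100h+T_a)}.\tag{12}$$

The proof rests on showing that frequencies below $R$ stay coherent for about $1/Q(R)$ cars.

**Lemma 2.** *If $R\le1/T_a$ and $nQ(R)\le1/200$, then $P_n\ge\Delta R/(8\pi)$.*

*Proof.* Write $Q=Q(R)$ and $\nu_R=\nu\{|z|\le R\}$. Eq. (9) implies

$$\nu_R\le4RQ,\qquad R^3\int_{|z|>R}\frac{d\nu}{|z|^4}\le4Q.\tag{13}$$

Factor $G=G_1G_2$, where

$$G_1(s)=\prod_{|z|\le R}\frac{s-z}{s+\bar z}\;\exp\left(-\int_{|\omega|\le R}\frac{d\mu(\omega)}{s-i\omega}\right).$$

Each factor of $G_1$ has modulus at most one, so $|1-G_1(\sigma)^n|\le n\nu_R/\sigma$ for $\sigma>0$. The function $\operatorname{Re}(1-G_1^n)$ is bounded, harmonic and nonnegative. Multiplying its Poisson formula at $\sigma$ by $\sigma$ and letting $\sigma\to\infty$ gives $\int\operatorname{Re}(1-G_1^n)\,d\omega\le\pi n\nu_R$. Because $|1-w|^2\le2\operatorname{Re}(1-w)$ for $|w|\le1$,

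$$\int|1-G_1(i\omega)^n|^2d\omega\le8\pi RnQ.\tag{14}$$

The factor $G_2$ continues analytically across the segment $|\omega|<R$ of the imaginary axis. There $G_2(i\omega)=e^{-i\theta(\omega)}$, with $\theta$ real and

$$\theta'(\omega)=\tau+\int_{|z|>R}\frac{d\nu(z)}{|i\omega-z|^2}.$$

The symmetry of $\nu$ gives $\theta''(0)=0$. For $|\omega|\le R/2$, the second derivative of the integrand is at most $6|i\omega-z|^{-4}\le96|z|^{-4}$ in modulus. By Taylor's formula and Eq. (13),

$$|\theta(\omega)-\theta(0)-\theta'(0)\omega|\le8Q,\qquad|\omega|\le R/2.\tag{15}$$

Let $f(\omega)=\max(0,1-2|\omega|/R)$. This is the Fourier transform of a probability density, the Fejér kernel. Averaging $a_n$ against that density gives, for every $t$,

$$2\pi P_n\ge\left|\int f(\omega)\,G(i\omega)^nA_0(\omega)e^{i\omega t}d\omega\right|.$$

Choose $t=T_a/2+n\theta'(0)$. On the support of $f$, the last factor in Eq. (4) is within $1/96$ of one. Thus $e^{in\theta(0)}G^nA_0e^{i\omega t}/\Delta$ differs from one by at most $|1-G_1^n|+8nQ+1/96$. Since $\int f=R/2$ and $\int f^2=R/3$, Eq. (14) and the Cauchy–Schwarz inequality yield

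$$\frac{2\pi P_n}{\Delta}\ge\frac R2-R\sqrt{\frac{8\pi nQ}3}-\frac R2\left(8nQ+\frac1{96}\right)\ge\frac R4.\qquad∎$$

*Proof of Theorem 1.* Put $W_n=\Delta/(8\pi P_n)$. If $T_a\le x<W_n$, Lemma 2 with $R=1/x$ shows that $nQ(1/x)>1/200$. Also $\sum_{n>y}n^{-2}\le2/y$ for every $y>0$. Therefore, by Eq. (10),

$$\sum_n\frac{\max(0,W_n-T_a)}{n^2}=\int_{T_a}^\infty\sum_{n:\,W_n>x}\frac1{n^2}\,dx\le400\int_0^\infty Q(1/x)\,dx\le200h.$$

Adding $T_a\sum n^{-2}\le2T_a$ gives Eq. (11). ∎

The theorem extends to a fleet of finitely many vehicle types in any order, with $h$ replaced by the sum of their headways. The function $Q$ of the product of the first $n$ transfer functions is at most $n$ times the sum of those of the types, so the same proof applies.

It does not extend to laws tailored to each position in the platoon. (For other benefits of heterogeneity, see Pates, 2024.) With an instantaneous powertrain, the choice $G=[1+(n-1)hs]/(1+nhs)$ for car $n$ gives $P_n\le\Delta/(nh)$. The logarithm in Eq. (12) is thus the cost of using the same law in every position.

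## 4. Frequency-dependent feedback

The control algorithm of Davis (2013), with a causal gain $\xi(s)$ acting on the car's own acceleration, is

$$a_n^d=\beta(x_{n-1}-x_n-D)-\alpha v_n+k(v_{n-1}-v_n)-\xi a_n,\qquad\beta=\alpha/h.\tag{16}$$

Here $x_n$ and $v_n$ are position and velocity, $D$ is the standstill spacing, and $\alpha,k>0$. The transfer function is

$$G=\frac{(\beta+ks)\Lambda}{\Phi},\qquad\Phi=s^2+\Lambda\,[\beta+(\alpha+k)s+s^2\xi].\tag{17}$$

For all gains used below, $s\xi(s)$ is analytic in the right half-plane, continuous up to the axis, and zero at $s=0$. I call the loop *stable* if $|\Phi(s)|\ge c(1+|s|)^2$ for $\operatorname{Re}s\ge0$. A stable loop with $|G(i\omega)|\le1$ is a law with headway $h$.

A design with constant gain $\xi_0$ is *strictly string stable* if it is stable, $|G(i\omega)|<1$ for $\omega\ne0$, and $h(\alpha+2k)>2(1+\xi_0)$. The last inequality says that the coefficient of $\omega^2$ in $\lambda$ is positive. These are the conditions under which Davis obtains his error-function law. Quantities $G_0$, $\Phi_0$, $\lambda_0$ will refer to such a design. By continuity and the decay of $G_0$ at infinity, $\lambda_0\ge c\min(\omega^2,1)$.

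**Theorem 2.** *Let $r_n$ be positive and nonincreasing, with $\sum1/(n^2r_n)<\infty$.*

*(a) For every powertrain and every $h>h_0$, there is a law with headway $h$ and $P_n=O(r_n)$.*

*(b) Given a strictly string-stable design and $\eta>0$, there is a kernel $0\le\chi(t)\le\eta$ with the following property. Adding $\int_0^t\chi(t')a_n(t-t')\,dt'$ to $a_n^d$ gives a stable, string-stable loop with the same headway and $P_n=O(r_n)$.*

Theorems 1 and 2 together show that, for $h>h_0$, convergence of the series is necessary and sufficient. For example, $(\ln n)^{1+\varepsilon}/n$ is attainable for every $\varepsilon>0$.

The kernels will have the form $\chi(t)=\sum_jw_je^{-t/T_j}$ with $w_j,T_j>0$, which corresponds to

$$\xi(s)=\xi_0-\sum_j\frac{w_jT_j}{1+T_js}.\tag{18}$$

The added term equals $\sum_j w_j(v_n-\bar v_{n,j})$, where $\bar v_{n,j}$ is the exponential moving average of the car's own speed with time constant $T_j$. No new measurement is needed.

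**Lemma 3.** *For a strictly string-stable design there are $\eta_0,c,C>0$, independent of the $w_j$ and $T_j$, with the following property. If $\sum w_j\le\eta_0$, then Eq. (18) gives a stable, string-stable loop, and*

$$\lambda(\omega)\ge c\,\omega^2+c\sum_jw_j\min(T_j\omega^2,1/T_j),\qquad|\omega|\le1,\tag{19}$$

$$P_n\le\Delta\int_0^1e^{-n\lambda}d\omega+Ce^{-cn}.\tag{20}$$

*Proof.* Let $\eta=\sum w_j$, $Y(s)=\sum w_jT_js/(1+T_js)$ and $S=\Lambda/\Phi_0$. Then

$$\Phi=\Phi_0(1-sYS),\qquad G=G_0/(1-sYS).$$

In the closed right half-plane, $|Y|\le\eta$ and $|sS|\le C$. For small $\eta_0$ we have $|sYS|\le1/2$, so the loop is stable and $|G|\le2|G_0|$.

For $|\omega|\ge1$ it follows that $\lambda\ge\lambda_0-C\eta\ge c$. For $|\omega|\le1$, use $S(i\omega)=1/\beta+O(\omega)$ and the inequality $\ln|1-w|\ge-\operatorname{Re}w-|w|^2$, valid for $|w|\le1/2$. These give

$$\lambda\ge\lambda_0+\frac1\beta\sum_j\frac{w_jT_j\omega^2}{1+T_j^2\omega^2}-C\eta\,\omega^2.$$

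Reducing $\eta_0$ proves Eq. (19) and string stability.

Finally, $P_n\le\pi^{-1}\int_0^\infty|G|^n|A_0|\,d\omega$. The part with $\omega>1$ is at most $e^{-c(n-1)}\|G\|_2\|A_0\|_2$, which proves Eq. (20). ∎

*Proof of Theorem 2.* Write $U_j=1/r_{2^j}$. Monotonicity and the hypothesis imply $\sum2^{-j}U_j<\infty$. For $j\ge0$ define

$$T_j=\sup_{i\ge j}4^{j-i}U_{i+1}.$$

Then $T_j\ge U_{j+1}$ and $T_{j+1}\le4T_j$. Bounding the supremum by a sum gives $\sum2^{-j}T_j\le2\sum2^{-i}U_{i+1}<\infty$.

For (b), take $w_j=\delta2^{-j}T_j$, with $\delta$ so small that $\sum w_j\le\min(\eta,\eta_0)$. For (a), apply Lemma 1 to

$$\lambda_1=\delta\Big[\sum_j2^{-j}\min(T_j^2\omega^2,1)+\ln(1+\omega^2)\Big].$$

This is allowed for small $\delta$, because $\int\min(T^2\omega^2,1)\,\omega^{-2}d\omega=4T$. The logarithmic term ensures that Eq. (20) holds for large $n$. In both cases

$$\lambda(\omega)\ge c\,2^{-j}\qquad\text{for }1/T_j\le\omega\le1.$$

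Let $2^l\le n<2^{l+1}$ and $0\le i\le l$. If $4^i/T_l\le\omega\le1$, then $\omega\ge1/T_{l-i}$, so $n\lambda\ge c2^i$. Consequently

$$\int_0^1e^{-n\lambda}d\omega\le\frac1{T_l}\Big(1+\sum_{i\ge0}4^{i+1}e^{-c2^i}\Big)+e^{-cn/2}.$$

Now $1/T_l\le r_{2^{l+1}}\le r_n$. The exponential terms here and in Eq. (20) are $O(r_n)$, since $n^2r_n\to\infty$. ∎

## 5. Finite memory

The kernel in Theorem 2 uses infinitely many averages, while a real controller stores finitely many and serves a finite platoon. Fix a strictly string-stable design and keep its $\alpha$, $k$ and $h$. Consider all real, proper, rational gains $\xi(s)$ that have at most $m$ poles, counted with multiplicity and all in $\operatorname{Re}s<0$, and that give a stable, string-stable loop. Complex poles and residues of either sign are allowed. Over these gains define

$$M(N,m)=\inf\ \max_{n\le N}nP_n .$$

**Theorem 3.** *For $N\ge3$ and $m\ge0$, put $p=\min(m+1,\ln N)$. Then*

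$$c\,p\,N^{1/(2p)}\le M(N,m)\le C\,p\,N^{1/(2p)},\tag{21}$$

*where $c$ and $C$ depend on the design, the powertrain, $\Delta$ and $T_a$, but not on $N$ or $m$.*

A constant gain gives $N^{1/2}$, in agreement with Davis. One stored average gives $N^{1/4}$, and two give $N^{1/6}$. To come within a constant factor of the limit in Eq. (12), a number of poles of order $\ln N$ is necessary and sufficient.

*Proof of the upper bound.* We may assume $m+1\le\ln N$, since otherwise $m$ can be lowered to $\lfloor\ln N\rfloor-1$. Let $\rho=N^{1/(m+1)}$. In Eq. (18) take $T_j=\rho^j$ and $w_j=\eta_0/(m+1)$ for $1\le j\le m$. With $T_0=1$, Eq. (19) gives

$$\lambda(\omega)\ge\frac c{m+1}\sum_{j=0}^m\min(T_j\omega^2,1/T_j),\qquad|\omega|\le1.$$

For $1/T_j\le\omega\le1/T_{j-1}$, the sum is at least $1/T_j+T_{j-1}\omega^2\ge2\omega/\sqrt\rho$. For $0\le\omega\le1/T_m$ it is at least $T_m\omega^2$. By Eq. (20), for $n\le N$,

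$$nP_n\le C\left[(m+1)\sqrt\rho+\sqrt{(m+1)n/T_m}+1\right]\le C(m+1)\sqrt\rho.\qquad∎$$

The lower bound needs a fact about rational functions: each pole can keep $s\Psi'(s)$ large only over a limited range of scales.

**Lemma 4.** *Let $\Psi$ be a real rational function, finite at $0$, with at most $m$ distinct finite poles. Suppose that $K(s)=s\Psi'(s)$ has at most $4m$ nonzero finite zeros and poles, counted with multiplicity. Suppose also that $K\ge0$ on $(0,R_0]$, that $\int_0^{R_0}K\,d\sigma/\sigma\le V$, and that $K\ge\kappa>0$ on $[R_*,R_0]$. Then, with an absolute constant $C$,*

$$\ln\frac{R_0}{R_*}\le(2m+1)\ln\Gamma+C(m+1),\qquad\Gamma=\max\left(1,\frac V{\kappa(m+1)}\right).\tag{22}$$

*Proof.* For each nonzero zero or pole $z$ of $K$, let $y_z=\ln|z|$. Put

$$d(y)=\sum_ze^{-|y-y_z|},\qquad V(y)=\int_{y-1/2}^{y+1/2}K(e^{y'})\,dy'.$$

I claim that if $y\le\ln R_0-1$ and $|y-y_z|\ge1$ for every pole $z$, then

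$$\max_{|s|=e^y}|K(s)|\le e^{Cd(y)}V(y).\tag{23}$$

To see this, factor $K$ into linear factors. For $|s|=e^y$, the difference $\ln|s-z|-\max(y,y_z)$ is at most $e^{-|y-y_z|}$. It is at least $-2e^{-|y-y_z|}$ when $|y-y_z|\ge1$.

The mean of $\ln|e^{y'}-z|$ over $|y'-y|\le1/2$ also differs from $\max(y,y_z)$ by at most $Ce^{-|y-y_z|}$. For $|y-y_z|\ge3/2$ this follows from the two bounds just given. Otherwise it follows from $|e^{y'}-z|\ge\big|e^{y'}-|z|\big|$ and the integrability of the logarithm. A power of $s$ contributes no error. Hence $\ln|K(s)|$ is at most $Cd(y)$ plus the mean of $\ln K(e^{y'})$, and Jensen's inequality gives Eq. (23).

Cut the interval $(\ln R_*,\ln R_0)$ at the log moduli of the poles. Pieces of length at most 4 have total length at most $4(m+1)$. Let $J=(a,b)$ be a longer piece, of length $\ell_J$.

In the annulus $a<\ln|s|<b$, the Laurent series of $K=s\Psi'$ has no constant term. Cauchy's estimates on the circles $\ln|s|=a+1$ and $\ln|s|=b-1$ therefore bound $K(e^{(a+b)/2})$ by $Ce^{-\ell_J/2}$ times the larger of the maxima of $|K|$ on these circles. By Eq. (23), for some $y_J\in\{a+1,b-1\}$,

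$$\ell_J\le\gamma_J\left[\ln\frac{V(y_J)}\kappa+Cd(y_J)+C\right],\qquad\gamma_J=2.\tag{24}$$

If no pole has modulus at most $R_*$, then for the lowest piece $K$ is analytic in the whole disc $|s|<e^b$ and vanishes at $0$. Schwarz's lemma, applied at $s=R_*$, then gives Eq. (24) for that piece with $\gamma_J=1$. If some pole has modulus at most $R_*$, there are at most $m$ pieces. In both cases $\sum\gamma_J\le2m+1$.

The points $y_J$ are at least 2 apart, so $\sum V(y_J)\le V$ and $\sum d(y_J)\le Cm$. Insert

$$\ln\frac{V(y_J)}{\kappa}\le\ln\Gamma+\frac{V(y_J)}{\kappa\Gamma}$$

in Eq. (24) and sum over $J$. Since $V/(\kappa\Gamma)\le m+1$, this proves Eq. (22). ∎

*Proof of the lower bound.* Take any admissible gain and let $M=\max_{n\le N}nP_n$. By Eq. (12), $M\ge c\ln N$. This settles the case $m+1\ge\ln N$, so assume $m+1<\ln N$. All constants below are independent of $\xi$. Fix $R_0\le1/T_a$ so that $|\Lambda(s)|\ge1/2$ for $|s|\le4R_0$ and $\operatorname{Re}s\ge0$.

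*Step 1: $Q$ cannot be small.* For $R\le R_0$, let $n$ be the least integer greater than $8\pi M/(\Delta R)$. Since $M\ge c$, we have $n\le C_1M/R$. If $R\ge R_*=C_1M/N$, then $n\le N$ and $P_n\le M/n<\Delta R/(8\pi)$. Lemma 2 now gives

$$Q(R)/R\ge c/M,\qquad R_*\le R\le R_0.\tag{25}$$

*Step 2: $Q(R)/R$ is nearly rational.* By Eq. (17), $G$ has no zeros in the half-disc $|s|\le4R_0$, $\operatorname{Re}s\ge0$. Define $\psi=-\ln G$ there, with $\psi(0)=0$. On the full disc $|s|\le2R_0$, Eq. (8) gives

$$\left|\frac{B'}{B}\right|=\left|\sum_z\frac{2\operatorname{Re}z}{(s-z)(s+\bar z)}\right|\le4h.$$

Hence $s^{-1}\ln[B(s)/B(0)]$ has a bounded derivative on $|s|\le R_0$. The zeros contribute only $O(\sigma^2)$ to $Q(\sigma)/\sigma$. From Eq. (7),

$$\frac{\psi(\sigma)}{\sigma}=\tau-\frac{\ln|B(\sigma)|}{\sigma}+\int\frac{d\mu(\omega)}{\sigma^2+\omega^2},$$

and so

$$-\sigma\frac d{d\sigma}\frac{\psi(\sigma)}\sigma=\frac{2Q(\sigma)}\sigma+O(\sigma),\qquad0<\sigma\le R_0.\tag{26}$$

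In the sector $|\arg s|\le\pi/6$, $|s|\le2R_0$, we have $|s-i\omega|\ge|\omega|/2$. Eqs. (7) and (8) then give $|\psi'|\le4h$, and hence $|\psi|\le4h|s|$. Eq. (17) can be written as

$$(\beta+ks)(e^\psi-1)=\alpha s+s^2\xi+s^2/\Lambda.$$

Thus $\beta\psi/s=\alpha+s\xi+O(|s|)$ in the sector. By Cauchy's estimate on the disc $|s-\sigma|\le\sigma/2$, the derivative of the error term is bounded on $(0,R_0]$.

Combine this with Eq. (26). For a suitable constant $C_2$, the function $K=s\Psi'$ with $\Psi=C_2s-s\xi(s)/\beta$ satisfies

$$\frac{2Q(\sigma)}\sigma\le K(\sigma)\le\frac{2Q(\sigma)}\sigma+2C_2\sigma,\qquad0<\sigma\le R_0.\tag{27}$$

*Step 3: counting poles.* The function $K(s)/s$ is a ratio of polynomials of degree at most $2m$, and its poles are poles of $\xi$. By Eqs. (10), (25) and (27), Lemma 4 applies with $V=h+2C_2R_0$ and $\kappa=c/M$. Put $x=\max[1,M/(m+1)]$. Then

$$\ln(N/M)\le(2m+1)\ln x+C(m+1).$$

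This inequality also holds trivially if $R_*\ge R_0$. Since $M\le(m+1)x$, it implies $x\ge cN^{1/(2m+2)}$. Finally, $M\ge c\ln N\ge c(m+1)$, so $M\ge c(m+1)x$. ∎

## 6. Acceleration of the whole platoon

The preceding rates are the same for all powertrains. The powertrain does affect the constants, and for the total squared acceleration its effect can be found exactly. Let $\mathcal E(N)$ be the infimum of $\sum_{n=1}^NE_n$ over all laws with headway $h$. For a fixed strictly string-stable constant gain, this sum grows as $\sqrt N$.

**Theorem 4.** *For every powertrain and every $h>h_0$,*

$$\lim_{N\to\infty}\frac{\mathcal E(N)}{(\ln N)^2}=\frac{\Delta^2}{\pi^2(h-h_0)}.\tag{28}$$

*If $h=h_0$, every law has $E_n=E_0$ for all $n$. If $h<h_0$, no law exists.*

*Proof.* The last two statements follow from Eq. (6).

For the lower bound, the inequality $(1-e^{-x})/x\ge1/(1+x)$ gives

$$\sum_{n=1}^Ne^{-2n\lambda}\ge\int_0^Ne^{-2x\lambda}dx-1\ge\frac1{2\lambda+1/N}-1.$$

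Let $I=[(\ln N)/N,\,1]$. By Eq. (5) and the Cauchy–Schwarz inequality,

$$E_0+\sum_{n=1}^NE_n\ge\frac1\pi\int_I\frac{|A_0|^2\,d\omega}{2\lambda+1/N}\ge\frac{\left(\int_I|A_0|\,d\omega/\omega\right)^2}{\pi\int_I(2\lambda+1/N)\,d\omega/\omega^2}.$$

The integral in the numerator is $\Delta(\ln N-\ln\ln N)+O(1)$. By Eq. (6), the integral in the denominator is at most $\pi(h-h_0)+1/\ln N$. Both estimates are independent of the law, so the lower limit in Eq. (28) is at least the stated value.

For the upper bound, fix $0<H<h-h_0$ and put $\ell=\pi H/[2(1+\ln N)]$. Let $\lambda_1=\ell\min(|\omega|,1)$ for $|\omega|\ge1/N$, and $\lambda_1=0$ otherwise. Then $\pi^{-1}\int\lambda_1\omega^{-2}d\omega=H$, so Lemma 1 provides a law with $\lambda\ge\lambda_1$.

Use $|A_0|\le\Delta$ and $\sum_{n=1}^Ne^{-2n\lambda}\le\min[N,1/(2\lambda)]$. The three frequency ranges then give

$$\sum_{n=1}^NE_n\le\frac{\Delta^2}\pi+\frac{\Delta^2\ln N}{2\pi\ell}+\frac{E_0}{2\ell}=\frac{\Delta^2(\ln N)^2}{\pi^2H}+O(\ln N).$$

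Letting $N\to\infty$ and then $H\uparrow h-h_0$ completes the proof. ∎

The attenuation prescribed in this proof is proportional to $|\omega|$ over the band that the platoon can resolve. It spends equal amounts of the spare headway $h-h_0$ on each octave of frequency. A constant gain, for which $\lambda\propto\omega^2$ at low frequency, spends very little on the low octaves that matter to the last cars.

## 7. Conclusions

For identical vehicles under linear, time-invariant, string-stable predecessor following with $h>h_0$, the attainable nonincreasing bounds $r_n$ on peak acceleration are exactly those with $\sum1/(n^2r_n)<\infty$. The $n^{-1/2}$ law is a consequence of short memory. Starting from a strictly string-stable design, weak feedback from moving averages of the car's own speed reaches every attainable rate. About $\ln N$ stable poles in the acceleration gain are necessary and sufficient to come within a constant factor of the best value of $\max_{n\le N}nP_n$. To leading order, the least total squared acceleration depends on the powertrain only through $h_0$.

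The analysis assumes that the disturbance enters at the leader, and it omits sensor noise and actuator limits. The laws of Theorems 2(a) and 4 require the powertrain response to be known. The numerical constant in Theorem 1 is crude, and I have not found the counterpart for peak acceleration of the exact constant in Eq. (28).

**References**

Bekiaris-Liberis, N., Roncoli, C., Papageorgiou, M., 2018. Predictor-based adaptive cruise control design. IEEE Transactions on Intelligent Transportation Systems 19 (10), 3181-3195.

Davis, L. C., 2013. The effects of powertrain mechanical response on the dynamics and string stability of a platoon of adaptive cruise control vehicles. arXiv:1301.1959.

Esseen, C.-G., 1968. On the concentration function of a sum of independent random variables. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 9, 290-308.

Flores, C., Milanés, V., 2018. Fractional-order-based ACC/CACC algorithm for improving string stability. Transportation Research Part C 95, 381-393.

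Garnett, J. B., 1981. Bounded Analytic Functions. Academic Press, New York.

Gnedenko, B. V., Kolmogorov, A. N., 1954. Limit Distributions for Sums of Independent Random Variables. Addison-Wesley, Cambridge, MA.

Ma, G., Pagilla, P., Darbha, S., 2025. Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles. arXiv:2509.20722.

Middleton, R. H., Braslavsky, J. H., 2010. String instability in classes of linear time invariant formation control with limited communication range. IEEE Transactions on Automatic Control 55 (7), 1519-1530.

Newman, D. J., 1964. Rational approximation to |x|. Michigan Mathematical Journal 11, 11-14.

Pates, R., 2024. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271.

Ploeg, J., van de Wouw, N., Nijmeijer, H., 2014. Lp string stability of cascaded systems: application to vehicle platooning. IEEE Transactions on Control Systems Technology 22 (2), 786-793.

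Randles, E., Saloff-Coste, L., 2015. On the convolution powers of complex functions on Z. Journal of Fourier Analysis and Applications 21, 754-798.

Seiler, P., Pant, A., Hedrick, K., 2004. Disturbance propagation in vehicle strings. IEEE Transactions on Automatic Control 49 (10), 1835-1842.

Swaroop, D., Hedrick, J. K., 1996. String stability of interconnected systems. IEEE Transactions on Automatic Control 41, 349-357.

Theodosis, D., Samii, A., Bekiaris-Liberis, N., 2026. A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees. arXiv:2607.24228.

Trakas, P. S., Bechlioulis, C. P., Berger, T., 2026. Safe platooning under input constraints with link-wise velocity string stability. arXiv:2610.39964.
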